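\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,times,indentfirst}

\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Sam}{\mathcal{S}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\head}[1]{\medskip\emph{#1:}}
\newcommand{\done}{\hfill$\square$}

\title{A Sharp Sampling Bound for Consensus of Fractional-Order Integrators under Aperiodic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consensus of Caputo integrators of order $\alpha\in(0,1)$ on a fixed digraph with a spanning tree, under the static sample-and-hold protocol with gain $\gamma$. The whole memory of the agents is kept. They sample at common instants, which are arbitrary except that they do not accumulate and their gaps are at most $h$. We prove consensus at the rate $t^{-\alpha}$, uniformly over all such sequences, whenever $\gamma c_\alpha h^\alpha<\min_\sigma \operatorname{Re}\sigma/|\sigma|^2$. Here $\sigma$ ranges over the nonzero Laplacian eigenvalues, and $c_\alpha$ is an explicit constant that cannot be decreased. If the minimum is attained at a real eigenvalue, as on every undirected graph, the condition is also necessary and periodic sampling is the worst case. These results follow from a sharp stability criterion for cocoercive nonlinear feedback with a Lipschitz inverse. Its proof uses a maximum principle over the relaxation rates of the fractional integral.
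\end{abstract}

\section{Introduction}
Consensus protocols drive a network of agents to a common value using only relative information from neighbors \cite{olfati,ren}. They were extended to fractional-order agents in \cite{cao}. In a digital implementation the inputs are held between sampling instants, and jitter, lost packets or triggering rules make these instants irregular. The basic design question is how long the gaps may be. Even for integer-order systems, stability for every constant period up to $h$ need not imply stability when the gaps vary below $h$; see the survey \cite{hetel}.

Sampled-data consensus of fractional-order agents was investigated in \cite{yu,su}, among others. Li, Wen and Liu \cite{li} observed that those analyses restart the fractional equation at each sampling instant, which discards its memory. For periodic sampling they proposed a controller that stores all earlier inputs and cancels their effect at the sampling instants. Optimal control with the exact periodically sampled model has since been studied in \cite{sopasakis}. These works leave open what the ordinary static protocol does when the memory is retained and the sampling is irregular.

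Related results are found in numerical analysis, because the sampled closed loop is the explicit product-rectangle method for a Caputo equation. For a constant step, stability of the linear equation can be read from a generating function \cite{lubich}. Toeplitz estimates \cite{barnett} and the discrete circle criterion \cite{desoer} are then also available. All these tools need shift invariance. On nonuniform meshes there are comparison principles and decay estimates for implicit schemes \cite{feng,wang}, but an implicit scheme would use a sample before it has been taken. We know of no earlier sharp bound for the explicit loop on arbitrary meshes.

This paper provides such a bound for a fixed graph and sampling instants common to all agents. It shows that the eigenvalue condition of the restarted model becomes valid for the true system, on every digraph with a spanning tree and for every non-accumulating sequence with gaps at most $h$, once the admissible gain is divided by an explicit number $\rho_\alpha\in(1,2)$. No smaller number works. When the critical eigenvalue is real, the corrected condition is necessary and sufficient, so irregular sampling costs nothing compared with the longest period. When all critical eigenvalues are nonreal, we prove sufficiency only. The same constant gives the exact threshold for the class of cocoercive feedback laws with a Lipschitz inverse.

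The proof has two classical ingredients: the representation of the fractional integral by relaxation modes \cite{montseny}, and multipliers that preserve the positivity of monotone maps \cite{zames,willems}. The threshold for linear feedback and periodic sampling follows from the method of \cite{lubich} and is not claimed as new. The new step is to attach a multiplier to every relaxation rate and to select the rate at which a normalized dissipation is largest. For that rate, the optimal periodic inequality survives on every mesh.

Section \ref{sec:pre} collects the preliminaries and formulates the problem. Section \ref{sec:main} gives the controller, the main results and their proofs. Section \ref{sec:ex} computes the exact sampling bound for the network used in \cite{li}, and Section \ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}
\label{sec:pre}

\subsection{Preliminaries}
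Throughout, $0<\alpha<1$ and $h>0$. Signals take values in a nonzero finite-dimensional real inner product space $\HH$.

\head{Definition 1 \cite{podlubny}} Let $\omega(t)=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$. The fractional integral with lower terminal $a$ and the Caputo derivative with lower terminal $0$ are
\[
I_a^\alpha f(t)=\int_a^t\omega(t-s)f(s)\,ds,\qquad {}^C\mathcal D^\alpha x=I_0^{1-\alpha}\dot x .
\]
The solution of ${}^C\mathcal D^\alpha x=u$, $x(0)=x_0$, is $x=x_0+I_0^\alpha u$.

\head{Definition 2} A sequence $0=t_0<t_1<\cdots$ is \emph{$h$-admissible} if $t_k\to\infty$ and $h_k=t_{k+1}-t_k\le h$ for all $k$. A \emph{step function} is a function that is constant on each $[t_k,t_{k+1})$. The sample-and-hold operator is given by $(\Sam g)(t)=g(t_k)$ on $[t_k,t_{k+1})$.

\head{Definition 3} For $\beta>0$ and $0<m\le1/\beta$, the class $\mathcal C(\beta,m)$ consists of the maps $\Phi:\HH\to\HH$ with $\Phi(0)=0$ such that, for all $x,x'$,
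\begin{equation}
\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge\beta\|\Phi(x)-\Phi(x')\|^2,\qquad
\|\Phi(x)-\Phi(x')\|\ge m\|x-x'\| .
\label{eq:class}
\end{equation}
The first property is called cocoercivity. It implies $\|\Phi(x)\|\le\|x\|/\beta$.

With $\zeta$ the Riemann zeta function, define
\begin{equation}
c_\alpha=\frac{4\sin(\pi\alpha/2)}{\pi^{1+\alpha}}\,(1-2^{-1-\alpha})\,\zeta(1+\alpha),
\qquad \rho_\alpha=2\Gamma(1+\alpha)\,c_\alpha .
\label{eq:calpha}
\end{equation}
For $\lambda>0$ and locally bounded measurable $f$, put
\[
y_\lambda^f(t)=\lambda\int_0^te^{-\lambda(t-s)}f(s)\,ds,\qquad
\tau_\lambda=\tanh\frac{\lambda h}{2},\qquad
d\nu(\lambda)=\frac{\sin\pi\alpha}{\pi}\,\lambda^{-1-\alpha}d\lambda .
\]

\head{Lemma 1} One has $I_0^\alpha f=\int_0^\infty y_\lambda^f\,d\nu$, $\ \int_0^\infty\tau_\lambda\,d\nu=c_\alpha h^\alpha$, and $1<\rho_\alpha<2$.

\head{Proof} The first identity follows from $\int\lambda e^{-\lambda t}d\nu=\omega(t)$. For the second, integrate the expansion $\tanh(s/2)=\sum_{n=1,3,5,\dots}4s/(s^2+n^2\pi^2)$ term by term, using
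\[
\int_0^\infty\frac{s^{-\alpha}\,ds}{s^2+b^2}=\frac{\pi\, b^{-1-\alpha}}{2\cos(\pi\alpha/2)} .
\]
Finally, $\frac12(1-e^{-\lambda h})<\tau_\lambda<1-e^{-\lambda h}$ and $\int(1-e^{-\lambda h})d\nu=h^\alpha/\Gamma(1+\alpha)$. \done

The next lemma moves the lower terminal without losing the memory.

\head{Lemma 2} Let $u$ be a step function and $x=x_0+I_0^\alpha u$. Set $u=0$ and $x=x_0$ for $t<0$. For every $a\in\mathbb R$,
\begin{equation}
x=I_a^\alpha(u+d)\ \text{ on }(a,\infty),\qquad
d(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_{-\infty}^a\frac{x(s)}{(t-s)^{1+\alpha}}\,ds .
\label{eq:restart}
\end{equation}

\head{Proof} The function $x-x_0$ is a locally finite sum of multiples of $(t-t_k)_+^\alpha$. Hence it is locally absolutely continuous, and $\Gamma(1-\alpha)u(t)=\int_{-\infty}^t(t-s)^{-\alpha}\dot x(s)ds$ almost everywhere. Splitting this integral at $a$ and integrating by parts on $(-\infty,a)$ gives
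\[
u+d=I_a^{1-\alpha}\dot x+x(a)\frac{(t-a)^{-\alpha}}{\Gamma(1-\alpha)} .
\]
Applying $I_a^\alpha$ to the right side gives $x(t)-x(a)+x(a)$. \done

\head{Lemma 3} Let $0<s\le h$ and $\lambda,\mu>0$. Write $q_\lambda=e^{-\lambda s}$ and $r_\lambda=1-q_\lambda$, and let a bar denote the value at $s=h$.

1) If $\lambda\ge\mu$, then
\begin{equation}
r_\mu^2\le\frac{(1+\tau_\lambda)^2\tau_\mu}{4\tau_\lambda}\,(1-q_\lambda^2)(1-q_\mu^2).
\label{eq:sc1}
\end{equation}

2) If $\lambda<\mu$, put $\theta=\lambda/(\lambda+\mu)$ and $\eta=\theta(1-q_\lambda q_\mu)-r_\lambda q_\mu$. Then $\eta>0$ and
\begin{equation}
\frac{\eta^2}{\bar\eta}+\frac{r_\lambda^2}{\bar r_\lambda}\le
(\bar\eta+\bar r_\lambda)\,\frac{(1-q_\lambda^2)(1-q_\mu^2)}{(1-\bar q_\lambda^2)(1-\bar q_\mu^2)} .
\label{eq:sc2}
\end{equation}

\head{Proof} 1) We have
\[
\frac{r_\mu^2}{(1-q_\lambda^2)(1-q_\mu^2)}=\frac{\tanh(\mu s/2)}{\tanh(\lambda s/2)}\cdot\frac1{(1+q_\lambda)^2}.
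\]
The first factor has logarithmic derivative $\mu/\sinh\mu s-\lambda/\sinh\lambda s\ge0$, and the second increases in $s$. Evaluate at $s=h$ and use $1/(1+\bar q_\lambda)=(1+\tau_\lambda)/2$.

2) Direct integration shows $\eta=\int_0^s(1-e^{-\lambda t})\mu e^{-\mu t}dt$. Thus $0<\eta\le r_\lambda$. Moreover $\eta/r_\mu$ increases in $s$, being the mean over $[0,s]$ of an increasing function with a fixed weight. The ratio $r_\lambda/r_\mu$ also increases, since its logarithmic derivative is $\lambda/(e^{\lambda s}-1)-\mu/(e^{\mu s}-1)>0$. With $X=r_\lambda/\bar r_\lambda$ and $Y=r_\mu/\bar r_\mu$, we therefore have $X\le Y$, $\eta\le\bar\eta Y$ and $\eta\le\bar r_\lambda X$. The left side of (\ref{eq:sc2}) is at most
\[
\eta X+\eta(Y-X)+\bar r_\lambda X^2\le\bar\eta XY+\bar r_\lambda X(Y-X)+\bar r_\lambda X^2=(\bar\eta+\bar r_\lambda)XY .
\]
Since $1+q_\lambda\ge1+\bar q_\lambda$ and $1+q_\mu\ge1+\bar q_\mu$, this proves (\ref{eq:sc2}). \done

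\subsection{Problem Formulation}
Consider $N\ge2$ agents with scalar states,
\begin{equation}
{}^C\mathcal D^\alpha x_i(t)=u_i(t),\qquad i=1,\dots,N .
\label{eq:agents}
\end{equation}
The lower terminal stays at $0$ for all time. The agents communicate over a fixed weighted digraph $\mathcal G$. The weight $a_{ij}\ge0$ is positive when agent $i$ receives data from agent $j$, and $a_{ii}=0$. The in-degrees are $\triangle_i=\sum_ja_{ij}$, and the Laplacian is $\Lap=\operatorname{diag}(\triangle_i)-[a_{ij}]$.

\emph{Consensus} means that $x_i(t)-x_j(t)\to0$ as $t\to\infty$ for all $i,j$ and all initial states. The limit is in continuous time, so it includes the behavior between samples. The objective is to find the values of $h$ for which consensus holds along every $h$-admissible sequence.

\head{Assumption 1} The digraph $\mathcal G$ has a directed spanning tree.

\head{Notations} Under Assumption 1, zero is a simple eigenvalue of $\Lap$ and the other eigenvalues $\sigma_2,\dots,\sigma_N$ have positive real parts \cite{ren}. Let $\mathbf 1$ be the vector of ones, and let $\xi^{\mathrm T}\Lap=0$ with $\xi^{\mathrm T}\mathbf 1=1$. We write $x=[x_1,\dots,x_N]^{\mathrm T}$ and $x_\infty=\xi^{\mathrm T}x(0)$.

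\section{Distributed Controller Design and Stability Analysis}
\label{sec:main}

\subsection{Distributed Controller Design}
With a gain $\gamma>0$, each agent applies the static protocol
\begin{equation}
u_i(t)=\gamma\sum_{j=1}^Na_{ij}\big(x_j(t_k)-x_i(t_k)\big),\qquad t\in[t_k,t_{k+1}).
\label{eq:protocol}
\end{equation}
It stores no past inputs and needs no knowledge of the next sampling instant. The gain is chosen so that
\begin{equation}
\gamma\,c_\alpha h^\alpha<\min_{2\le i\le N}\frac{\operatorname{Re}\sigma_i}{|\sigma_i|^2}.
\label{eq:cond}
\end{equation}

\head{Remark 1} Restarting (\ref{eq:agents}) at each $t_k=kh$ would give $x(t_{k+1})=\big(I-\gamma h^\alpha\Lap/\Gamma(1+\alpha)\big)x(t_k)$. This recursion reaches consensus exactly when (\ref{eq:cond}) holds with $c_\alpha/\rho_\alpha$ in place of $c_\alpha$. Thus (\ref{eq:cond}) accounts for the memory and the irregular sampling together by the single factor $\rho_\alpha$.

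\head{Remark 2} The usual passivity argument would bound $\int\langle u,\Sam I_0^\alpha u\rangle$ below by a multiple of $-\int\|u\|^2$. For $\alpha<1/2$ no such bound holds uniformly over the meshes. Indeed, take $h_0=\varepsilon$ and $h_1=1$, with inputs $\varepsilon^{-1/2}$ and $-1$. Over these two intervals $\int u^2=2$, while $\int u\,\Sam I_0^\alpha u=-\varepsilon^{\alpha-1/2}/\Gamma(1+\alpha)$. This is why the analysis uses a family of inner products.

\subsection{Stability Analysis}
The main results are the following two theorems.

\head{Theorem 1} Consider (\ref{eq:agents}) and (\ref{eq:protocol}) under Assumption 1.

1) If (\ref{eq:cond}) holds, there is $C=C(\alpha,\gamma,h,\Lap)$ such that, for every $h$-admissible sequence and every initial state,
\begin{equation}
\|x(t)-x_\infty\mathbf 1\|\le C\,(1+t/h)^{-\alpha}\,\|x(0)-x_\infty\mathbf 1\|,\qquad t\ge0 .
\label{eq:rate1}
\end{equation}
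In particular, all states and inputs are bounded.

2) Suppose that the minimum in (\ref{eq:cond}) is attained at a real eigenvalue. Then the following are equivalent: (a) condition (\ref{eq:cond}); (b) consensus for every $h$-admissible sequence; (c) consensus for the single sequence $t_k=kh$.

\head{Theorem 2} Let $\Phi\in\mathcal C(\beta,m)$ and consider
\begin{equation}
x=x_0+I_0^\alpha u,\qquad u=-\Phi(\Sam x).
\label{eq:loop}
\end{equation}

1) If $c_\alpha h^\alpha<\beta$, there is $C=C(\alpha,\beta,m,h)$ such that, for every $h$-admissible sequence and every $x_0$,
\begin{equation}
\|x(t)\|\le C\,(1+t/h)^{-\alpha}\|x_0\|,\qquad t\ge0 .
\label{eq:rate2}
\end{equation}

2) If $c_\alpha h^\alpha\ge\beta$, then for $\Phi(x)=x/\beta$, $t_k=kh$ and any $x_0\ne0$, the solution does not tend to zero. It is unbounded if $c_\alpha h^\alpha>\beta$.

\medskip
We prepare the proofs with three lemmas on a finite mesh $0=t_0<\dots<t_n=T$ with $h_k\le h$. Let $\mathcal P$ be the finite-dimensional space of step functions on this mesh. Write $f_k$ for the value of $f$ on $[t_k,t_{k+1})$, and set $f_{-1}=0$. For $f,g\in\mathcal P$ and $0<\mu<\infty$, define
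\[
\Pi_\mu(f,g)=\mu\int_0^T\langle f-y_\mu^f,\,g-y_\mu^g\rangle\,dt,\qquad
\langle f,g\rangle_\mu=\frac{\Pi_\mu(f,g)}{\tau_\mu}.
\]
On $[t_k,t_{k+1})$ one has $f-y_\mu^f=e^{-\mu(t-t_k)}(f_k-y_\mu^f(t_k))$. It follows that these inner products extend continuously to $\mu\in[0,\infty]$, with
\[
\langle f,g\rangle_0=\frac2h\int_0^T\langle f,g\rangle\,dt,\qquad
\langle f,g\rangle_\infty=\frac12\sum_{k=0}^{n-1}\langle f_k-f_{k-1},g_k-g_{k-1}\rangle .
\]
Let $\|f\|_\mu$ be the corresponding norms, and put $\|f\|_*=\max_{\mu\in[0,\infty]}\|f\|_\mu$.

\head{Lemma 4} 1) Let $f\in\mathcal P$, $0<\mu<\infty$ and $y=y_\mu^f$. Let $z$ solve $-\dot z=\mu(f-z)$ with $z(T)=y(T)$. Put $v=f-y$, $\tilde v=f-z$ and $\varphi=(z-y)/2$. Then, for all $g\in\mathcal P$,
\begin{equation}
\Pi_\mu(f,g)=-\int_0^T\langle\dot\varphi,g\rangle=\frac\mu2\int_0^T\langle v+\tilde v,g\rangle,
\qquad \mu\int_0^T\|\tilde v\|^2\le\Pi_\mu(f,f).
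\label{eq:adj}
\end{equation}

2) If $\Phi\in\mathcal C(\beta,m)$, then for all $f\in\mathcal P$ and $\mu\in[0,\infty]$,
\begin{equation}
\langle\Phi(f),f\rangle_\mu\ge\beta\|\Phi(f)\|_\mu^2,\qquad \|\Phi(f)\|_\mu\ge m\|f\|_\mu .
\label{eq:iqc}
\end{equation}

\head{Proof} 1) We have $\varphi=(v-\tilde v)/2$, $\dot\varphi=-\mu(v+\tilde v)/2$ and $\varphi(T)=0$. In particular $\mu v=\mu\varphi-\dot\varphi$. Since $y_\mu^g(0)=0$, integration by parts gives $\int\langle\dot\varphi,y_\mu^g\rangle=-\mu\int\langle\varphi,g-y_\mu^g\rangle$. Therefore
\[
\Pi_\mu(f,g)=\int_0^T\langle\mu\varphi-\dot\varphi,\,g-y_\mu^g\rangle=-\int_0^T\langle\dot\varphi,g\rangle .
\]
Also $\frac d{dt}\|\varphi\|^2=-\frac\mu2(\|v\|^2-\|\tilde v\|^2)$, so $\mu\int\|\tilde v\|^2=\Pi_\mu(f,f)-2\|\varphi(0)\|^2$.

2) By continuity we may assume $0<\mu<\infty$. Let $\chi_j$ be the scalar indicator of $[t_j,t_{j+1})$, and let $P_{jk}=\Pi_\mu(\chi_j,\chi_k)$. For $f=\chi_j$, both $y$ and $z$ are nonnegative. Hence (\ref{eq:adj}) gives $P_{jk}\le0$ for $k\ne j$, and $\sum_kP_{jk}=z(0)/2\ge0$. Since $P$ is symmetric,
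\[
\Pi_\mu(f,g)=\sum_{j<k}|P_{jk}|\,\langle f_j-f_k,g_j-g_k\rangle+\sum_j\Big(\sum_kP_{jk}\Big)\langle f_j,g_j\rangle .
\]
Apply (\ref{eq:class}) to each term, using $\Phi(0)=0$ in the last sum. \done

The next lemma is the core of the paper.

\head{Lemma 5} For every $f\in\mathcal P$ there is $\mu\in[0,\infty]$ such that
\begin{equation}
\|f\|_\mu=\|f\|_*\qquad\text{and}\qquad
\langle f,\Sam I_0^\alpha f\rangle_\mu\ge-c_\alpha h^\alpha\|f\|_\mu^2 .
\label{eq:key}
\end{equation}

\head{Proof} Write $y_\lambda=y_\lambda^f$ and $Q_\lambda=\Pi_\lambda(f,f)=\tau_\lambda\|f\|_\lambda^2$. We first show that, for $\lambda,\mu\in(0,\infty)$,
\begin{equation}
\|f\|_\lambda\le\|f\|_\mu\quad\Longrightarrow\quad R:=\Pi_\mu(f,\Sam y_\lambda)\ge-\tau_\lambda Q_\mu .
\label{eq:pair}
\end{equation}
Take $z$ and $\varphi$ from Lemma 4, and put
\[
w_k=f_k-y_\lambda(t_k),\qquad v_k=f_k-y_\mu(t_k),\qquad \tilde v_k=f_k-z(t_{k+1}).
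\]
In sums over $k=0,\dots,n-1$, the quantities $q,r,\eta$ of Lemma 3 are evaluated at $s=h_k$. On the $k$-th interval, the functions $f-y_\lambda$, $v$ and $\tilde v$ equal $e^{-\lambda(t-t_k)}w_k$, $e^{-\mu(t-t_k)}v_k$ and $e^{-\mu(t_{k+1}-t)}\tilde v_k$. Hence
\begin{equation}
\sum_k(1-q_\lambda^2)\|w_k\|^2=2Q_\lambda,\qquad
\sum_k(1-q_\mu^2)\|\tilde v_k\|^2\le\sum_k(1-q_\mu^2)\|v_k\|^2=2Q_\mu .
\label{eq:energy}
\end{equation}

\emph{Step 1: $\lambda\ge\mu$.} The step function $\Sam y_\lambda$ has values $f_k-w_k$, so (\ref{eq:adj}) gives
\[
R=Q_\mu-\frac12\sum_kr_\mu\langle v_k+\tilde v_k,w_k\rangle .
\]
By (\ref{eq:sc1}), (\ref{eq:energy}) and the Cauchy--Schwarz inequality, the subtracted term is at most
\[
(1+\tau_\lambda)\sqrt{\tau_\mu/\tau_\lambda}\,\sqrt{Q_\lambda Q_\mu}
=(1+\tau_\lambda)\tau_\mu\|f\|_\lambda\|f\|_\mu\le(1+\tau_\lambda)Q_\mu .
\]
This proves (\ref{eq:pair}) in this case.

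\emph{Step 2: $\lambda<\mu$.} By (\ref{eq:adj}), $R=\sum_k\langle\varphi(t_k)-\varphi(t_{k+1}),y_\lambda(t_k)\rangle$. Summation by parts, with $y_\lambda(0)=\varphi(T)=0$, gives
\begin{equation}
2R=2\sum_k\langle\varphi(t_{k+1}),y_\lambda(t_{k+1})-y_\lambda(t_k)\rangle
=\sum_kr_\lambda\langle q_\mu v_k-\tilde v_k,w_k\rangle .
\label{eq:R2}
\end{equation}
Next, with $w=f-y_\lambda$,
\[
\frac12\frac d{dt}\|y_\mu-y_\lambda\|^2=\langle w-v,\mu v-\lambda w\rangle
=(\lambda+\mu)\langle w,v\rangle-\lambda\|w\|^2-\mu\|v\|^2 .
\]
The left side has a nonnegative integral over $[0,T]$, because $y_\mu(0)=y_\lambda(0)$. Thus
\begin{equation}
\sum_k(1-q_\lambda q_\mu)\langle w_k,v_k\rangle\ge Q_\lambda+Q_\mu .
\label{eq:cross}
\end{equation}
Substituting $r_\lambda q_\mu=\theta(1-q_\lambda q_\mu)-\eta$ in (\ref{eq:R2}) and using (\ref{eq:cross}), we get
\[
2R\ge\theta(Q_\lambda+Q_\mu)-J,\qquad J=\sum_k\langle w_k,\eta v_k+r_\lambda\tilde v_k\rangle .
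\]
To bound $J$, note that
\[
\|\eta v_k+r_\lambda\tilde v_k\|^2\le\Big(\frac{\eta^2}{\bar\eta}+\frac{r_\lambda^2}{\bar r_\lambda}\Big)
\big(\bar\eta\|v_k\|^2+\bar r_\lambda\|\tilde v_k\|^2\big).
\]
Then (\ref{eq:sc2}), (\ref{eq:energy}) and the Cauchy--Schwarz inequality yield
\[
J\le\frac{2(\bar\eta+\bar r_\lambda)\sqrt{Q_\lambda Q_\mu}}{\sqrt{(1-\bar q_\lambda^2)(1-\bar q_\mu^2)}}
=\frac{2(\bar\eta+\bar r_\lambda)\,\|f\|_\lambda\|f\|_\mu}{(1+\bar q_\lambda)(1+\bar q_\mu)}
=\big[\theta(\tau_\lambda+\tau_\mu)+2\tau_\lambda\tau_\mu\big]\|f\|_\lambda\|f\|_\mu .
\]
The last equality uses $\bar\eta+\bar r_\lambda=\theta(1-\bar q_\lambda\bar q_\mu)+\bar r_\lambda\bar r_\mu$ and $\tau_\lambda=\bar r_\lambda/(1+\bar q_\lambda)$. Consequently
\[
2R\ge\theta\big(\|f\|_\mu-\|f\|_\lambda\big)\big(\tau_\mu\|f\|_\mu-\tau_\lambda\|f\|_\lambda\big)
-2\tau_\lambda\tau_\mu\|f\|_\lambda\|f\|_\mu\ge-2\tau_\lambda Q_\mu ,
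\]
since $\|f\|_\lambda\le\|f\|_\mu$ and $\tau_\lambda\le\tau_\mu$. This completes the proof of (\ref{eq:pair}).

\emph{Step 3: choice of the rate.} For $M>1$, let $\mu_M$ maximize $\|f\|_\mu$ over $[1/M,M]$. Then (\ref{eq:pair}) applies with $\mu=\mu_M$ to every $\lambda$ in this interval. Dividing by $\tau_{\mu_M}$, integrating and using Lemma 1, we find
\[
\Big\langle f,\ \Sam\int_{1/M}^My_\lambda\,d\nu\Big\rangle_{\mu_M}\ge-c_\alpha h^\alpha\|f\|_{\mu_M}^2 .
\]
Let $M\to\infty$ along a sequence for which $\mu_M$ converges to some $\mu\in[0,\infty]$. The second argument converges in $\mathcal P$ to $\Sam I_0^\alpha f$, and the inner products depend continuously on $\mu$. Both assertions in (\ref{eq:key}) follow. \done

\head{Lemma 6} Let $\Phi\in\mathcal C(\beta,m)$ and $\tau=c_\alpha h^\alpha<\beta$. Suppose that $\hat x,u,b,g\in\mathcal P$ satisfy $u=-\Phi(\hat x)$ and $\hat x=g+\Sam I_0^\alpha(u+b)$. Then
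\[
\|u\|_*\le C(\|b\|_*+\|g\|_*),
\]
where $C$ depends only on $\beta$, $m$ and $\tau$.

\head{Proof} Put $f=u+b$ and $\delta=\|b\|_*+\|g\|_*$, and take $\mu$ from Lemma 5 for this $f$. By (\ref{eq:iqc}) and (\ref{eq:key}),
\[
\begin{aligned}
\beta\|u\|_\mu^2\le-\langle u,\hat x\rangle_\mu
&=-\langle f,\Sam I_0^\alpha f\rangle_\mu-\langle f,g\rangle_\mu+\langle b,\hat x\rangle_\mu\\
&\le\tau(\|u\|_\mu+\delta)^2+\delta(\|u\|_\mu+\delta)+\delta\|u\|_\mu/m .
\end{aligned}
\]
Since $\tau<\beta$, this gives $\|u\|_\mu\le C\delta$. Finally, $\|u\|_*\le\|f\|_*+\delta=\|f\|_\mu+\delta\le\|u\|_\mu+2\delta$. \done

\head{Proof of Theorem 2} Steps 1--4 turn Lemma 6 into the pointwise estimate (\ref{eq:rate2}), and Step 5 proves part 2). Rescaling time by $h$ replaces $\Phi$ by $h^\alpha\Phi\in\mathcal C(\beta h^{-\alpha},mh^\alpha)$, so in Steps 1--4 we assume $h=1$. Constants $C$ then depend only on $\alpha,\beta,m$. Extend $x$ and $u$ to $t<0$ as in Lemma 2.

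\emph{Step 1: blocks.} Let $s_j=j$ for $j\le0$. For $j\ge0$, let $s_{j+1}$ be the first sampling instant that is at least $s_j+1$. The blocks $B_j=[s_j,s_{j+1})$ have lengths in $[1,2)$. Define
\[
X_j=\sup_{B_j}\|x\|,\qquad [g]_j=\sup_{B_j}\|g\|+\operatorname{Var}_{B_j}g ,
\]
where $\operatorname{Var}$ is total variation. Each $X_j$ is finite, and $\|u\|\le X_j/\beta$ on $B_j$. Also $[\Sam g]_j\le[g]_j$ for $j\ge0$.

Fix integers $0\le p\le n$ and use the norms $\|\cdot\|_\mu$ on $[s_p,s_{n+1}]$, with time origin $s_p$. Every step function $f$ on this interval satisfies
\begin{equation}
2\|f\|_{L^2}^2\le\|f\|_*^2\le C\sum_{j=p}^n[f]_j^2 .
\label{eq:norms}
\end{equation}
The first inequality is the case $\mu=0$. For the second, if $\mu\le1$ then $\mu/\tau_\mu\le C$ and $\|f-y_\mu^f\|_{L^2}\le2\|f\|_{L^2}$. If $\mu\ge1$, then $\tau_\mu\ge\tanh(1/2)$. Moreover $f-y_\mu^f=\sum_{t_k\le t}e^{-\mu(t-t_k)}\Delta f_k$, where $\Delta f_k$ are the jumps of $f$, including the initial one. Extending the integral defining $\Pi_\mu$ to $+\infty$ gives
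\[
\Pi_\mu(f,f)\le\frac12\sum_{k,l}e^{-|t_k-t_l|}\,\|\Delta f_k\|\,\|\Delta f_l\| .
\]
The jumps in $B_j$ have total size at most $[f]_j+[f]_{j-1}$, with $[f]_{p-1}=0$. Young's convolution inequality now gives (\ref{eq:norms}).

\emph{Step 2: the effect of the past.} For $j\ge p$, put
\[
\delta_j=\sum_{i<p}(j-i)^{-1-\alpha}X_i,\qquad
F^2=\sum_{j=p}^n\big(\delta_j+(1+j-p)^{\alpha-1}\delta_p\big)^2 .
\]
Apply Lemma 2 with $a=s_{p-1}$. Splitting the integral for $d$ into blocks, and using $X_{p-1}\le\delta_p$, we obtain
\[
\|d\|+\|\dot d\|\le C\delta_j\ \text{ on }B_j\ (j\ge p),\qquad
\|u(t)+d(t)\|\le C\delta_p(t-a)^{-\alpha}\ \text{ on }(a,s_p).
\]
Let $b$ be the step function equal on each $B_j$, $j\ge p$, to the mean of $d$ over $B_j$. Thus $[b]_j\le C\delta_j$. Let $d_i$ equal $d-b$ on $B_i$ and zero elsewhere. For $t\ge s_p$,
\begin{equation}
x=g+I_{s_p}^\alpha(u+b),\qquad
g=g_0+\sum_{i\ge p}I_{s_p}^\alpha d_i,\qquad
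g_0(t)=\int_a^{s_p}\omega(t-s)(u+d)(s)\,ds .
\label{eq:decomp}
\end{equation}
Since $\omega$ is positive and decreasing,
\[
[g_0]_j\le2\int_a^{s_p}\omega(s_j-s)\|u(s)+d(s)\|\,ds\le C(1+j-p)^{\alpha-1}\delta_p .
\]
The function $I_{s_p}^\alpha d_i$ vanishes before $B_i$, and we claim that
\[
[I_{s_p}^\alpha d_i]_j\le C(1+j-i)^{\alpha-2}\delta_i,\qquad j\ge i .
\]
For $j\le i+1$, this holds because $\omega$ is locally integrable and $d_i$ has total variation at most $C\delta_i$ on $\mathbb R$. For $j\ge i+2$, it follows from $\int d_i=0$ and $|\dot\omega(t)|\le Ct^{\alpha-2}$.

The sequence $(1+l)^{\alpha-2}$ is summable, so $\sum_{j=p}^n([g]_j^2+[b]_j^2)\le CF^2$. Sampling (\ref{eq:decomp}) and applying Lemma 6 and (\ref{eq:norms}), we get
\begin{equation}
\sum_{j=p}^nU_j^2\le CF^2,\qquad U_j=\|u\|_{L^2(B_j)} .
\label{eq:L2}
\end{equation}

\emph{Step 3: values between samples.} Let $p\le j\le n$. Some sampling instant $t_k\in B_j$ satisfies $m\|x(t_k)\|\le\|u(t_k)\|\le U_j$. By (\ref{eq:decomp}), $X_j$ is therefore at most $U_j/m+[g]_j$ plus the oscillation of $I_{s_p}^\alpha(u+b)$ on $B_j$.

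A block $B_i$ with $p\le i\le j-2$ contributes at most $C(j-i)^{\alpha-2}(U_i+\delta_i)$ to this oscillation. For $i\in\{j-1,j\}$ with $i\ge p$, split the integral at $t-s=\varepsilon\in(0,1)$. The contribution is then at most $C(\varepsilon^\alpha X_i+\varepsilon^{\alpha-1}U_i+\delta_i)$. Take the $\ell^2$ norm over $p\le j\le n$, and fix $\varepsilon$ small enough to absorb the terms $\varepsilon^\alpha X_i$ on the left. With (\ref{eq:L2}), this gives $\sum_{j=p}^nX_j^2\le CF^2$. Written out,
\begin{equation}
\sum_{j=p}^nX_j^2\le C\sum_{l=0}^{n-p}\Big(\sum_{i\ge1}K_{l,i}X_{p-i}\Big)^2,\qquad
K_{l,i}=(l+i)^{-1-\alpha}+(1+l)^{\alpha-1}i^{-1-\alpha}.
\label{eq:local}
\end{equation}

\emph{Step 4: averaging over $p$.} For an integer $M\ge1$ and $n\in\mathbb Z$, let $W_n=(\sum_{j=n}^{n+M-1}X_j^2)^{1/2}$. Suppose $n\ge M$. Apply (\ref{eq:local}) with upper index $n+M-1$, and average over $p=n-M,\dots,n-1$. Minkowski's inequality in the variables $(p,l)$ yields
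\begin{equation}
W_n\le\sum_{i\ge1}\kappa_iW_{n-M-i},\qquad
\kappa_i=C\Big(\frac1M\sum_{l=0}^{2M-1}K_{l,i}^2\Big)^{1/2},
\label{eq:renew}
\end{equation}
with $C$ independent of $M$. We have $\kappa_i\le Ci^{-1-\alpha}$ uniformly in $M$. For each $i$, $\kappa_i\to0$ as $M\to\infty$, because $K_{l,i}\to0$ as $l\to\infty$. By dominated convergence we can fix $M$ with $\sum_i\kappa_i\le1/4$.

Since $X_i=\|x_0\|$ for $i<0$, (\ref{eq:local}) with $p=0$ gives $W_n\le C\|x_0\|$ for $n<M$. By (\ref{eq:renew}) and induction, the same bound holds for all $n$. For $n\ge4M$, separate the indices $i\le n/4$ and $i>n/4$ in (\ref{eq:renew}) to get
\[
W_n\le\frac14\max_{n/2\le l<n}W_l+C(1+n)^{-\alpha}\|x_0\| .
\]
As $2^\alpha/4<1/2$, a second induction gives $W_n\le C(1+n)^{-\alpha}\|x_0\|$ for all $n\ge0$. Since $X_n\le W_n$ and $t<2(n+1)$ on $B_n$, this proves (\ref{eq:rate2}).

\emph{Step 5: sharpness.} We use the generating-function method of \cite{lubich}. Let $\Phi(x)=x/\beta$, $t_k=kh$, $q=e^{-\lambda h}$ and $\tau=c_\alpha h^\alpha$. By Lemma 1,
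\[
x(t_n)=x_0-\frac1\beta\sum_{k<n}x(t_k)\int_0^\infty(1-q)q^{n-k-1}d\nu .
\]
Suppose that the samples are bounded, and let $Z(s)=\sum_n(-s)^nx(t_n)$ for $0\le s<1$. Then
\begin{equation}
\Big(1-\frac{G(s)}\beta\Big)Z(s)=\frac{x_0}{1+s},\qquad G(s)=\int_0^\infty\frac{(1-q)s}{1+qs}\,d\nu .
\label{eq:gen}
\end{equation}
The function $G$ is continuous, $G(0)=0$, and
\[
0\le\tau-G(s)=(1-s)\int_0^\infty\frac{\tau_\lambda}{1+qs}\,d\nu\le(1-s)\tau .
\]
If $\tau>\beta$, then $G(s)=\beta$ for some $s<1$, which contradicts (\ref{eq:gen}). So the samples are unbounded. If $\tau=\beta$, then (\ref{eq:gen}) gives $(1-s)\|Z(s)\|\ge\|x_0\|/2$ for all $s<1$. This is impossible if $x(t_n)\to0$. \done

\head{Proof of Theorem 1} Let $\HH=\{z\in\mathbb R^N:\xi^{\mathrm T}z=0\}$. The restriction $A$ of $\gamma\Lap$ to $\HH$ is invertible, with eigenvalues $\gamma\sigma_2,\dots,\gamma\sigma_N$. The disagreement $x-x_\infty\mathbf 1$ lies in $\HH$ and solves (\ref{eq:loop}) with $\Phi=A$.

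By (\ref{eq:cond}), we can choose $\beta$ with $c_\alpha h^\alpha<\beta<\min_i\operatorname{Re}(1/(\gamma\sigma_i))$. All eigenvalues of $A^{-1}-\beta I$ have positive real parts. By Lyapunov's theorem, $\HH$ has an inner product in which $\langle z,(A^{-1}-\beta I)z\rangle\ge0$ for all $z$. Putting $z=Aw$ gives $\langle Aw,w\rangle\ge\beta\|Aw\|^2$. Hence $A\in\mathcal C(\beta,m)$ with $m=1/\|A^{-1}\|$. Theorem 2 and the equivalence of norms give (\ref{eq:rate1}).

In part 2), (a) implies (b) by part 1), and (b) clearly implies (c). Suppose that (a) fails, and let $\sigma$ be a real eigenvalue attaining the minimum. Then $c_\alpha h^\alpha\ge1/(\gamma\sigma)$. Take $x(0)$ to be a real eigenvector for $\sigma$. It is not a multiple of $\mathbf 1$, and the solution stays on the line that it spans. By part 2) of Theorem 2, this solution does not tend to zero for $t_k=kh$. Thus (c) fails. \done

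The first corollary gives the exact design rule when only a bound on the degrees is known.

\head{Corollary 1} Let $\triangle>0$. Protocol (\ref{eq:protocol}) achieves consensus for every $h$-admissible sequence, on every weighted digraph with a spanning tree and in-degrees at most $\triangle$, if and only if
\begin{equation}
\gamma\,\frac{h^\alpha}{\Gamma(1+\alpha)}<\frac1{\rho_\alpha\triangle}.
\label{eq:degree}
\end{equation}

\head{Proof} Gershgorin's theorem gives $|\sigma_i-\triangle|\le\triangle$, that is, $\operatorname{Re}\sigma_i/|\sigma_i|^2\ge1/(2\triangle)$. So (\ref{eq:degree}) implies (\ref{eq:cond}). For necessity, apply part 2) of Theorem 1 to two agents with $a_{12}=a_{21}=\triangle$, for which $\sigma_2=2\triangle$. \done

\head{Corollary 2} Let $\mathcal G$ be connected with $a_{ij}=a_{ji}$, let $\sigma_2\le\dots\le\sigma_N$, and let $0<\varepsilon\le1$. Replace (\ref{eq:protocol}) by
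\[
u_i(t)=\gamma\sum_ja_{ij}\,\psi\big(x_j(t_k)-x_i(t_k)\big),\qquad t\in[t_k,t_{k+1}),
\]
where $\psi$ is odd and has all its difference quotients in $[\varepsilon,1]$. Consensus holds for every such $\psi$ and every $h$-admissible sequence if and only if $\gamma\sigma_Nc_\alpha h^\alpha<1$. In that case (\ref{eq:rate1}) holds with $x_\infty$ the initial average and with $C$ depending also on $\varepsilon$.

\head{Proof} The average is conserved, and the disagreement solves (\ref{eq:loop}) on $\mathbf 1^\perp$. For any $x,x'$ we have $\Phi(x)-\Phi(x')=\gamma\Lap'(x-x')$, where $\Lap'$ is a symmetric Laplacian with weights in $[\varepsilon a_{ij},a_{ij}]$. Its eigenvalues on $\mathbf 1^\perp$ lie in $[\varepsilon\sigma_2,\sigma_N]$. Hence $\Phi\in\mathcal C(1/(\gamma\sigma_N),\gamma\varepsilon\sigma_2)$, and Theorem 2 gives sufficiency. Necessity follows from Theorem 1 with $\psi(s)=s$. \done

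\head{Remark 3} The exponent in (\ref{eq:rate2}) cannot be improved for any $x_0\ne0$. Indeed, $\int_0^tu=I_0^{1-\alpha}(x-x_0)$. If $\|x(t)\|=o(t^{-\alpha})$, the left side is $o(t^{1-\alpha})$, while the right side is asymptotic to $-x_0t^{1-\alpha}/\Gamma(2-\alpha)$.

\head{Remark 4} No lower bound on the gaps and no bound on their ratios is used. Since the constants do not depend on the sequence, it may be generated from the state. The sufficiency statements thus cover every network-wide triggering rule with time-out $h$ whose events do not accumulate.

\section{Illustrative Example}
\label{sec:ex}
Take the five-agent digraph of \cite{li}, whose nonzero weights are
\[
a_{14}=a_{15}=a_{21}=a_{23}=a_{31}=a_{32}=a_{42}=a_{43}=a_{54}=1 .
\]
Its Laplacian has characteristic polynomial $\sigma(\sigma-2)(\sigma-3)(\sigma^2-4\sigma+5)$. At the eigenvalues $2$, $2\pm\mathrm i$ and $3$, the quantity $\operatorname{Re}\sigma/|\sigma|^2$ equals $1/2$, $2/5$ and $1/3$. The minimum is attained at a real eigenvalue, so Theorem 1 is exact for this directed network. Consensus holds for all $h$-admissible sequences if and only if
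\[
h<h^*=(3\gamma c_\alpha)^{-1/\alpha}.
\]
Table \ref{tab:ex} evaluates this formula for the gain $\gamma=0.15$ used in \cite{li}, together with the bound $\rho_\alpha^{1/\alpha}h^*$ of the restarted model in Remark 1.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\alpha$ & $c_\alpha$ & $\rho_\alpha$ & exact bound $h^*$ & restarted model\\
\midrule
$0.9$ & $0.575$ & $1.106$ & $4.49$ & $5.02$\\
$0.5$ & $0.858$ & $1.520$ & $6.71$ & $15.51$\\
\bottomrule
\end{tabular}
\caption{Sampling bounds for protocol (\ref{eq:protocol}), rounded from the closed formulas.}
\label{tab:ex}
\end{table}

For instance, let $\alpha=0.5$ and $x(0)=[4.5,5,6,1.5,-1]^{\mathrm T}$. The graph is balanced, so for every $6.7$-admissible sequence all states converge to the average $3.2$. For the constant period $7$, the restarted model still predicts consensus. However, $x_2-x_3$ solves the scalar loop (\ref{eq:loop}) with gain $3\gamma$, and it is unbounded by part 2) of Theorem 2.

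\section{Conclusion}
\label{sec:con}
For fractional-order integrators on a fixed digraph with a spanning tree, the static protocol achieves consensus along every common $h$-admissible sampling sequence under the explicit condition (\ref{eq:cond}), with the full memory retained. The resulting threshold is exact for each graph with a real critical eigenvalue, for the class of digraphs with a given degree bound, and for the nonlinear class $\mathcal C(\beta,m)$. Whether periodic sampling is also the worst case for an individual digraph whose critical eigenvalues are all nonreal is not settled here.

\end{document}
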